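\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\oR}{\mathbb R}
\newcommand{\oF}{\mathbb F}
\newcommand{\EE}{\mathbb E}
\newcommand{\II}{\mathcal I}
\newcommand{\FF}{\mathcal F}
\newcommand{\GG}{\mathcal G}
\newcommand{\EV}{\mathcal E}
\newcommand{\JJ}{\mathcal J}
\newcommand{\one}{\mathbf 1}
\newcommand{\ee}{\mathrm e}
\newcommand{\phan}{p_{\mathrm{han}}}
\newcommand{\sa}{\mathrm{sa}}
\newcommand{\ls}{\mathrm{ls}}
\newcommand{\las}{\mathrm{las}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Sharp error bounds at high orders of Handelman's hierarchy\\ for the maximum stable set problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

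\begin{document}
\maketitle

\begin{abstract}
For a graph with $n$ nodes and stability number $\alpha$, the Handelman bound of order $t$ lies between $n/t$ and $(n/t)\alpha$. We determine how far the upper estimate, due to Park and Hong, can be improved at high orders. We first show that, for all $2\le t<n$, the Handelman bound is at most $16\frac nt\big(1+\frac{\alpha}{\ln (n/t)}\big)$. We then construct graphs showing that this is best possible, up to an absolute constant factor, whenever $t\le n/2$ and $\alpha\le n(t/n)^{201}$. In particular, at order $t=n/R$ with $R\ge 2$ fixed, the worst ratio over graphs with large stability number is $\Theta(R/\ln R)$. Both results also hold for the Sherali-Adams hierarchy.
\end{abstract}

\section{Introduction}

This paper is about the quality of the linear programming bounds for the stability number $\alpha(G)$ that come from Handelman's representation theorem \cite{Han88}. These bounds were introduced by Park and Hong \cite{PH13} and investigated in depth by Laurent and Sun \cite{LS14}. A main reason given in \cite{LS14} for studying them is that they have an explicit guarantee at every order: for a graph with $n$ nodes, the bound of order $t$ is within a factor $n/t$ of $\alpha(G)$. The stronger hierarchies of Sherali and Adams \cite{SA90} and of Lasserre \cite{Las02} inherit this guarantee.

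The factor $n/t$ is attained by the complete graph, whose stability number is 1. We ask whether it remains the right factor when the stability number grows. We show that one can then save a factor of order $\ln(n/t)$ and that, at high orders, no more can be saved.

\subsection{The Handelman hierarchy}

Let $G=(V,E)$ be a graph with $n$ nodes and node weights $w\in\oR^V_+$. We always assume that the edges carry weights satisfying
\begin{equation}\label{wedge}
w_{uv}\ge\max\{w_u,w_v\}\quad\text{for all } uv\in E.
\end{equation}
The weighted stability number $\alpha(G,w)$ is then the maximum over $[0,1]^V$ of the polynomial
$$p_{G,w}=\sum_{u\in V}w_ux_u-\sum_{uv\in E}w_{uv}x_ux_v.$$
Let $H_t$ be the cone generated by the products $x^I(1-x)^J=\prod_{u\in I}x_u\prod_{u\in J}(1-x_u)$, where $I,J\subseteq V$ are disjoint and $|I|+|J|\le t$. For $t\ge2$, the \emph{Handelman bound of order $t$} is
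$$\phan^{(t)}(G,w)=\min\{\lambda:\ \lambda-p_{G,w}\in H_t\};$$
see \cite[Section 2]{LS14}. In the unweighted case all node and edge weights equal 1 and we drop $w$ from the notation.

We use the Sherali-Adams bound in the form given in \cite[Section 4.1]{LS14}:
$$\sa^{(t)}(G)=\min\Big\{\lambda:\ \lambda-\sum_{u\in V}x_u\in H_t+\langle x_ux_v: uv\in E\rangle_t+\II\Big\}.$$
Here $\II$ is the ideal generated by the polynomials $x_u^2-x_u$, and $\langle\cdot\rangle_t$ denotes an ideal truncated at degree $t$. One has $\alpha(G)\le\sa^{(t)}(G)\le\phan^{(t)}(G)$.

\subsection{Known error bounds and integrality gaps}

The following estimate is our starting point. Its proof, including the case $t\ge n$ where the bound is exact, can also be found in \cite[Section 2]{LS14}.

\begin{theorem}[\cite{PH13}]\label{thmPH}
For any weighted graph with $n$ nodes and any $t\ge2$,
$$\phan^{(t)}(G,w)\le\max\{1,n/t\}\,\alpha(G,w).$$
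\end{theorem}

In the other direction, $\phan^{(t)}(G)\ge n/t$ holds for every graph \cite[Section 3.2.1]{LS14}. The two estimates leave open a factor $\alpha(G)$.

Large integrality gaps for the stable set problem have been obtained from conflict graphs \cite{FGLSS} of random constraint systems. Tulsiani \cite{Tul09} shows a gap $n/2^{O(\sqrt{\log n\log\log n})}$ after $2^{\Omega(\sqrt{\log n\log\log n})}$ rounds of the Lasserre hierarchy. Braun, Pokutta and Roy \cite{BPR18} obtain gaps $n^{1-\varepsilon}$ after a polynomial number of rounds. These results concern a stronger hierarchy, and they do not locate the gap up to a constant factor.

Logarithmic savings are known in two related settings. For graphs of maximum degree $\Delta$, Bansal, Gupta and Guruganesh \cite{BGG15} bound the gap of $\log\Delta$ rounds of Sherali-Adams by $\widetilde O(\Delta/\log\Delta)$. Bansal et al.\ \cite{BCLNN} use randomized branching to save logarithmic factors in the exponent of the obvious $2^{n/r}$-time $r$-approximation algorithm. We are not aware of an earlier improvement of Theorem \ref{thmPH} by an unbounded factor for all graphs with large stability number.

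\subsection{Contribution of the paper}

Our first result is an error bound valid for all graphs.

\begin{theorem}\label{thmup}
Let $(G,w)$ be a weighted graph with $n$ nodes, whose edge weights satisfy (\ref{wedge}). For any integer $2\le t<n$,
$$\phan^{(t)}(G,w)\le 16\,\frac nt\left(\max_{u\in V}w_u+\frac{\alpha(G,w)}{\ln(n/t)}\right).$$
\end{theorem}

In the unweighted case this gives two regimes. If $\alpha(G)\le\ln(n/t)$, the Handelman bound is within a factor 32 of the lower bound $n/t$, whatever the graph. If $\alpha(G)\ge\ln(n/t)$, its ratio to $\alpha(G)$ is at most $32(n/t)/\ln(n/t)$.

Our second and main result is a matching construction. We have not tried to optimize the constants.

\begin{theorem}\label{thmlow}
Let $n,t,s$ be positive integers such that $R=n/t\ge8$ and $sR^{201}\le n$. There is a graph $G$ with $n$ nodes satisfying
$$\alpha(G)\le160000\,s\log_2R\quad\text{ and }\quad \phan^{(t)}(G)\ge\sa^{(t)}(G)\ge\frac{Rs}{528}.$$
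\end{theorem}

\begin{corollary}\label{cormain}
Let $n,t,a$ be integers with $2\le t\le n/2$ and $1\le a\le n(t/n)^{201}$. The maximum of $\phan^{(t)}(G)$ over all graphs with $n$ nodes and $\alpha(G)\le a$ is
$$\Theta\left(\frac nt\Big(1+\frac a{\ln(n/t)}\Big)\right),$$
with absolute implied constants. The same holds for $\sa^{(t)}(G)$.
\end{corollary}

For instance, fix an integer $R\ge 8$, let $n=Rt$ grow, and take $s=\lfloor n/R^{201}\rfloor$. The graphs of Theorem \ref{thmlow} have ratio $\Omega(R/\ln R)$. By Theorem \ref{thmPH} their stability number is at least $s/528$, and thus linear in $n$.

The proof of Theorem \ref{thmup} applies, at randomly chosen nodes, the identity which Laurent and Sun \cite{LS14} use to bound the rank of the hierarchy.

The proof of Theorem \ref{thmlow} has two ingredients. The first one turns a positive semidefinite functional of low degree into a Sherali-Adams solution of much higher order, provided that conditioning never concentrates much mass on $t$ nodes (Proposition \ref{proplift}). The second one is a graph which supports many different systems of parity equations. Each typical system gives a positive semidefinite functional, as in the work of Grigoriev \cite{Gri01} and Schoenebeck \cite{Sch08}, and averaging over the systems keeps the conditional mass spread out.

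Section \ref{secpre} contains the dual form of the bounds and two examples. Theorem \ref{thmup} is proved in Section \ref{secup}, and Theorem \ref{thmlow} and Corollary \ref{cormain} in Section \ref{seclow}. Section \ref{seclinks} discusses other hierarchies and what remains open.

\subsection{Notation}

We set $[m]=\{1,\ldots,m\}$. For a node $v$, $N(v)$ is its set of neighbours and $N[v]=N(v)\cup\{v\}$. The subgraph induced by $U\subseteq V$ is $G[U]$; it inherits the weights of $G$, and we abbreviate $p_{G[U],w}$ as $p_U$. For a stable set $S$, the graph $G\ominus S$ arises by deleting $S$ and all its neighbours. All bounds are 0 for the graph without nodes. We write $U+v$ and $U-v$ for $U\cup\{v\}$ and $U\setminus\{v\}$, $\sd$ for the symmetric difference, $\one_{\EV}$ for the indicator of an event $\EV$, and $\ee$ for Euler's number.

\section{Preliminaries}\label{secpre}

\subsection{Dual formulation}

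Let $\FF=\oR[x]/\II$ be the algebra of real functions on $\{0,1\}^V$. Each of its elements is represented by a unique square-free polynomial, and each of the families $(x^I)_{I\subseteq V}$ and $((1-x)^J)_{J\subseteq V}$ is a basis. Call a linear functional $L$ on $\FF$ \emph{$t$-positive} if $L(1)=1$ and $L$ is nonnegative on $H_t$. By linear programming duality,
$$\phan^{(t)}(G,w)=\max\{L(p_{G,w}):\ L\text{ is $t$-positive}\}.$$
Applying a $t$-positive functional $L$ to a certificate shows that $L(p_U)\le\phan^{(t)}(G[U],w)$ for all $U\subseteq V$. In the same way,
\begin{equation}\label{sadual}
\sa^{(t)}(G)\ge\sum_{u\in V}L(x_u)\quad\text{if $L$ is $t$-positive and $L(x^I)=0$ for all non-stable sets $I$.}
\end{equation}

Setting variables to 0 in a certificate shows that neither bound increases when passing to an induced subgraph. Finally, $w(V)-p_{G,w}\in H_2$ gives
\begin{equation}\label{trivial}
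\phan^{(t)}(G,w)\le w(V).
\end{equation}

\subsection{Two examples}

\begin{example}\label{exKn}
For the complete graph $K_n$, set $L(1)=1$, $L(x_u)=1/t$, and $L(x^I)=0$ for $|I|\ge2$. This functional is $t$-positive, so $\sa^{(t)}(K_n)\ge n/t$.
\end{example}

Laurent and Sun \cite[Section 2.2]{LS14} extend the factor $n/t$ to square-free polynomials of degree at most $t$ that vanish at 0 and have nonpositive nonlinear coefficients. In that generality nothing can be saved, however large the optimum is.

\begin{example}
Let $1\le a<t\le n$ and $p=\sum_ux_u-\sum_{|I|=a+1}x^I$. The maximum of $p$ over the hypercube is $a$. Set $L(x^I)=\binom a{|I|}/\binom t{|I|}$ for $|I|\le a$, and $L(x^I)=0$ otherwise. On any set of $t$ variables these are the moments of a uniformly random subset of size $a$. Hence $L$ is $t$-positive, and $L(p)=(n/t)a$.
\end{example}

\section{The upper bound}\label{secup}

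By scaling, it suffices to prove Theorem \ref{thmup} for node weights in $[0,1]$, with $\max_uw_u$ replaced by 1. We assume $w\in[0,1]^V$ throughout this section.

\subsection{Branching at random nodes}

For $v\in U\subseteq V$, separating the cases $x_v=0$ and $x_v=1$ as in \cite[Section 3.2.2]{LS14} gives
\begin{equation}\label{split}
p_U=(1-x_v)\,p_{U-v}+x_v\big(w_v+p_{U\setminus N[v]}\big)-x_vq.
\end{equation}
Here $q$ is the sum of the terms $(w_{uv}-w_u)x_u$ for $u\in N(v)\cap U$, and of the terms $w_{uu'}x_ux_{u'}$ for the edges $uu'$ of $G[U-v]$ that meet $N(v)$. By (\ref{wedge}), $q\in H_2$.

The next lemma combines (\ref{split}) with conditioning on random variables and averaging over the number of steps, a device familiar from rounding algorithms (see e.g.\ \cite{BRS11}).

\begin{lemma}\label{lembranch}
Let $r\ge1$ and $t'\ge2$ be integers, and let $\gamma>0$ and $\beta\ge0$. Assume that $\phan^{(t')}(G\ominus S,w)\le\beta$ for every stable set $S$ with $w(S)\ge\gamma$. Then
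$$\phan^{(t'+r)}(G,w)\le(\gamma+1)\Big(1+\frac nr\Big)+\beta.$$
\end{lemma}

\begin{proof}
Let $L$ be $(t'+r)$-positive. We define random triples $(L_j,S_j,U_j)$ for $0\le j\le r$, starting from $(L,\emptyset,V)$. Given the triple of index $j<r$, pick $v\in V$ uniformly at random. If $w(S_j)\ge\gamma$ or $v\notin U_j$, keep the triple unchanged. Otherwise:
\begin{itemize}
\item with probability $L_j(x_v)$, set $L_{j+1}(f)=L_j(x_vf)/L_j(x_v)$, $S_{j+1}=S_j+v$ and $U_{j+1}=U_j\setminus N[v]$;
\item with probability $L_j(1-x_v)$, set $L_{j+1}(f)=L_j((1-x_v)f)/L_j(1-x_v)$, $S_{j+1}=S_j$ and $U_{j+1}=U_j-v$.
\end{itemize}
Then $L_j$ is $(t'+r-j)$-positive, $S_j$ is stable, $w(S_j)\le\gamma+1$, and $U_j$ consists of nodes of $G\ominus S_j$.

For $j<r$ the functional $L_j$ is 3-positive, so it is nonnegative on the term $x_vq$ in (\ref{split}). Therefore $\EE[w(S_j)+L_j(p_{U_j})]$ is nondecreasing in $j$, which gives
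\begin{equation}\label{submart}
L(p_V)\le\gamma+1+\EE[L_j(p_{U_j})]\quad\text{for all } j.
\end{equation}

Set $Z_j=\sum_{u\in U_j}w_uL_j(x_u)$ if $w(S_j)<\gamma$, and $Z_j=0$ otherwise. We have $\EE[w(S_{j+1})-w(S_j)]=\EE[Z_j]/n$. As $w(S_r)\le\gamma+1$, some $j<r$ satisfies $\EE[Z_j]\le(\gamma+1)n/r$.

If $w(S_j)<\gamma$ then $L_j(p_{U_j})\le Z_j$. Otherwise $L_j(p_{U_j})\le\phan^{(t')}(G\ominus S_j,w)\le\beta$. Hence $\EE[L_j(p_{U_j})]\le\EE[Z_j]+\beta$, and the claim follows from (\ref{submart}).
\end{proof}

\subsection{Proof of the upper bound}

We show that, in a smallest counterexample, any stable set of moderate weight is adjacent to most of the nodes. Lemma \ref{lembranch} then applies with a small value of $\beta$.

\begin{proof}[Proof (of Theorem \ref{thmup})]
Take a counterexample $(G,w,t)$ with $w\in[0,1]^V$ and with $n$ minimum. Set $\alpha=\alpha(G,w)$, $R=n/t$, $\kappa=\ln R$, and
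$$F(\eta)=\frac{16\eta}t\Big(1+\frac\alpha{\ln(\eta/t)}\Big)\quad\text{for }\eta>t.$$
Let $L$ be $t$-positive with $L(p_V)>F(n)$. Theorem \ref{thmPH} implies $\alpha>0$ and $\kappa>16$, and (\ref{trivial}) implies $t\ge17$.

\smallskip
\emph{Step 1: every $U\subseteq V$ satisfies $\phan^{(t)}(G[U],w)\ge\tau|U|$, where $\tau=\frac{16}t\big(1+\frac\alpha{\kappa+2}\big)$.}

For $\eta\in[n-1,n]$ we have $\sigma:=\ln(\eta/t)\in[2,\kappa]$, and thus
$$F'(\eta)=\frac{16}t\Big(1+\alpha\,\frac{\sigma-1}{\sigma^2}\Big)\ge\frac{16}t\Big(1+\frac\alpha{\sigma+2}\Big)\ge\tau.$$
By minimality, $L(p_{V-v})\le F(n-1)$ for each node $v$. Hence $L(p_V-p_{V-v})\ge\tau$. Since $p_V-p_{V-v}=w_vx_v-\sum_{u\in N(v)}w_{uv}x_ux_v$, the polynomial $p_U-\sum_{v\in U}(p_V-p_{V-v})$ is a nonnegative combination of quadratic monomials. So $L(p_U)\ge\tau|U|$.

\smallskip
\emph{Step 2: if $S$ is stable and $w(S)\ge\gamma:=4\alpha/\kappa$, then $G\ominus S$ has fewer than $n/\ee^2$ nodes.}

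Let $U$ be the node set of $G\ominus S$, so that $\alpha(G[U],w)\le\alpha-\gamma$. Suppose $|U|\ge n/\ee^2$. Then Step 1 and minimality give
$$\tau|U|\le\frac{16|U|}t\Big(1+\frac{\alpha-\gamma}{\kappa-2}\Big).$$
This reads $\kappa(\kappa-2)\le(\kappa-4)(\kappa+2)$, which is false.

\smallskip
\emph{Step 3: branching.}

Set $r=\lfloor t/2\rfloor\ge8t/17$ and $t'=t-r\ge t/2$. For $S$ and $U$ as in Step 2 we have $|U|/t'\le2R/\ee^2\le R/\ee$. If $|U|/t'\ge\ee$, we use minimality and the fact that $\eta/\ln\eta$ increases for $\eta\ge\ee$ to get
$$\phan^{(t')}(G\ominus S,w)\le\frac{16R}\ee\Big(1+\frac\alpha{\kappa-1}\Big)\le7R\Big(1+\frac\alpha\kappa\Big)=:\beta.$$
If $|U|/t'<\ee$, Theorem \ref{thmPH} gives $\phan^{(t')}(G\ominus S,w)\le\ee\alpha\le\beta$. So Lemma \ref{lembranch} applies. As $\gamma+1\le4(1+\alpha/\kappa)$ and $1+n/r\le9R/4$, it yields
$$\phan^{(t)}(G,w)\le(9+7)R\Big(1+\frac\alpha\kappa\Big)=F(n),$$
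a contradiction.
\end{proof}

\section{The lower bound}\label{seclow}

\subsection{From positive semidefinite functionals to Sherali-Adams solutions}

In the following result the order $t$ may be much larger than the degree $s$.

\begin{proposition}\label{proplift}
Let $G=(V,E)$ be a graph, let $s\ge1$ and $t\ge2$ be integers, and let $B\ge s$. Assume that $\Lambda$ is a linear functional on $\FF$ with $\Lambda(1)=1$ such that:
\begin{itemize}
\item[(i)] $\Lambda(x^S)=0$ for all non-stable sets $S$ with $|S|\le s+1$;
\item[(ii)] $\Lambda(f^2)\ge0$ for all polynomials $f$ of degree at most $s$;
\item[(iii)] $\sum_{u\in T}\Lambda(x^Sx_u)\le B\,\Lambda(x^S)$ for all stable sets $S$ with $|S|\le s$ and all $T\subseteq V$ with $|T|\le t$.
\end{itemize}
Then $\sa^{(t)}(G)\ge\frac s{4B}\sum_{u\in V}\Lambda(x_u)$.
\end{proposition}

\begin{proof}
Set $\theta=1/(3B)$ and $Y_J=\theta\sum_{u\in J}x_u$. Define $L$ on a basis of $\FF$ by
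$$L\big((1-x)^J\big)=\Lambda\big((1-Y_J)^s\big)\quad\text{for } J\subseteq V.$$
Then $L(1)=1$, and we check the other conditions in (\ref{sadual}).

For $I\subseteq T\subseteq V$ we have
$$x^I(1-x)^{T\setminus I}=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}(1-x)^{T\setminus I'}\quad\text{and}\quad 1-Y_{T\setminus I'}=(1-Y_T)+Y_{I'}.$$
By inclusion-exclusion, $\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}Y_{I'}^j=\theta^j\,\mathrm{sur}(j,I)\,x^I$ in $\FF$, where $\mathrm{sur}(j,I)$ is the number of surjections from $[j]$ onto $I$. The binomial formula now gives
\begin{equation}\label{expand}
L\big(x^I(1-x)^{T\setminus I}\big)=\sum_{0\le r\le s-|I|}\binom sr\theta^{s-r}\,\mathrm{sur}(s-r,I)\ \Lambda\big(x^I(1-Y_T)^r\big).
\end{equation}
If $I$ is not stable, all terms vanish by (i). In particular, $L(x^I)=0$.

Assume now that $I$ is stable, $|T|\le t$ and $|I|+r\le s$, and write $Y=Y_T$. We claim that $\Lambda(x^I(1-Y)^r)\ge0$. For even $r$ this follows from (ii), since $x^I=(x^I)^2$. Let $r$ be odd.

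By (i) and (iii), $\Lambda(x^SY)\le\Lambda(x^S)/3$ whenever $|S|\le s$. For $j\le r$, the function $x^IY^j$ is a nonnegative combination of such monomials $x^S$. By induction,
\begin{equation}\label{moments}
\Lambda(x^IY^j)\le3^{-j}\Lambda(x^I)\quad\text{for } 0\le j\le r+1.
\end{equation}
The univariate polynomial
$$P(\eta)=(1-\eta)^r-2^{-r}(1-2\eta)+\eta^{r+1}$$
is nonnegative on $\oR$. Indeed, for $\eta\le0$ we have $(1-\eta)^r\ge1-\eta\ge2^{-r}(1-2\eta)$. On $[0,\frac12]$ we have $(1-\eta)^r\ge2^{-r}$. On $[\frac12,1]$ all three terms are nonnegative, and for $\eta\ge1$ we have $(\eta-1)^r\le\eta^{r+1}$.

So $P$ is a sum of squares of polynomials of degree at most $(r+1)/2\le r$, and (ii) gives $\Lambda(x^IP(Y))\ge0$. Together with (\ref{moments}) and $\Lambda(x^I)\ge0$, this yields
$$\Lambda\big(x^I(1-Y)^r\big)\ge\big(\tfrac13\,2^{-r}-3^{-r-1}\big)\Lambda(x^I)\ge0.$$
By (\ref{expand}), $L$ is therefore $t$-positive. Finally, as $s\theta\le1/3$,
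$$L(x_u)=\big(1-(1-\theta)^s\big)\Lambda(x_u)\ge\frac{s\theta}{1+s\theta}\,\Lambda(x_u)\ge\frac s{4B}\,\Lambda(x_u).\qedhere$$
\end{proof}

\subsection{The graphs}

Fix $n,t,s$ and $R=n/t$ as in Theorem \ref{thmlow}, and set
$$\ell=\lfloor\log_2R\rfloor\ge3,\qquad m=2^\ell s,\qquad h=200\ell.$$
Let $d$ be the largest integer with $m2^d\le n$. The assumption $sR^{201}\le n$ gives $d\ge h$, and $n<2^{d+1}m$ gives
\begin{equation}\label{tsmall}
t<2s\,2^d.
\end{equation}
Let $Q=2^k$ be the power of two with $\min\{h,2s\}\le Q<2\min\{h,2s\}$. Let $X\subseteq\oF_2^d$ be the subspace of vectors supported by the first $h$ coordinates.

The graph depends on the following \emph{data}, which will be chosen in Section \ref{secdata}:
\begin{itemize}
\item a graph $\Gamma$ on $[m]$, whose nodes and edges we call \emph{sites} and \emph{links};
\item for each link $ij$, two matrices $M_{ij},M_{ji}\in\oF_2^{k\times d}$ with rows in $X$;
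\item for each link $e$, a vector $c_e\in\oF_2^k$.
\end{itemize}
We write $\Gamma(i)$ for the set of neighbours of a site $i$.

\begin{definition}
The graph $G_0$ has node set $V_0=[m]\times\oF_2^d$. Two distinct nodes $(i,\zeta)$ and $(j,\zeta')$ are adjacent if $i=j$, or if $ij$ is a link and $M_{ij}\zeta+M_{ji}\zeta'=c_{ij}$.
\end{definition}

We work with real functions of $z=(z_1,\ldots,z_m)\in(\oF_2^d)^m$, and $\EE_z$ denotes the uniform average. For a node $u=(i,\zeta)$, let $\xi_u(z)$ be the indicator of the event $z_i=\zeta$, and set $\xi^S=\prod_{u\in S}\xi_u$. For a link $e=ij$, set
$$\Delta_e(z)=M_{ij}z_i+M_{ji}z_j+c_e.$$
Thus $(i,z_i)$ and $(j,z_j)$ are nonadjacent exactly when $\Delta_e(z)\ne0$.

This condition follows from the single parity equation $y_e^T\Delta_e(z)=1$, for any nonzero vector $y_e$. We will impose one such equation per link and then average over the choice of the vectors $y_e$. Having only one equation per link allows $h=O(\ell)$, which keeps $\alpha(G_0)$ small. After averaging, conditioning across a link raises probabilities by a factor $Q/(Q-1)$ instead of 2.

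\subsection{Functionals from parity equations}

A \emph{key} is a family $y=(y_e)$ of nonzero vectors of $\oF_2^k$, one for each link. A \emph{random key} has independent uniform components. Given a key, set
$$g_{ij}=M_{ij}^Ty_{ij}\in X,\qquad\chi_e(z)=-(-1)^{y_e^T\Delta_e(z)}.$$
For a set $C$ of sites, define the nonnegative function $\Pi_C=\prod_e(1+\chi_e)$, where $e$ ranges over the links contained in $C$.

For a set $\omega$ of links, let $\chi_\omega=\prod_{e\in\omega}\chi_e$ and let $V(\omega)$ be the set of sites covered by $\omega$. Up to sign, $\chi_\omega$ is a character of $(\oF_2^d)^m$. The set of sites on which it depends is
$$\partial\omega=\Big\{i:\ \sum_{j:\,ij\in\omega}g_{ij}\ne0\Big\}.$$
With $\Omega=\{\omega:|V(\omega)|\le3s\}$, we define the linear functional
$$\mu_y(f)=\sum_{\omega\in\Omega}\EE_z[f\chi_\omega].$$

\begin{definition}
A site $i$ is \emph{critical} for $C\subseteq[m]$ if there are $j\in\Gamma(i)$ and a nonzero $\eta\in\oF_2^k$ with
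$$M_{ij}^T\eta\in\mathrm{span}\{g_{ij'}:\ j'\in\Gamma(i)\cap C,\ j'\ne j\}.$$
Let $D(C)$ be the set of sites that are critical for $C$. The key is \emph{good} if $|D(C)|\le s$ whenever $|C|\le6s$. With $\GG$ denoting the event that a random key is good, we set
$$\mu(f)=\EE_y[\one_\GG\,\mu_y(f)].$$
\end{definition}

The set $D(C)$ grows with $C$. Moreover, for every set $\omega$ of links and every site $b$,
\begin{equation}\label{interior}
V(\omega)\setminus\partial\omega\subseteq D(V(\omega)-b).
\end{equation}
Indeed, let $i\in V(\omega)\setminus\partial\omega$. Take $j=b$ if $ib\in\omega$, and any $j$ with $ij\in\omega$ otherwise. Then $M_{ij}^Ty_{ij}$ is the sum of the other vectors $g_{ij'}$ with $ij'\in\omega$.

We first give a local formula for $\mu_y$. It uses a variant of the closure operation known from lower bounds for constraint satisfaction problems \cite{BGMT12,KMOW17}. Fix a set $A$ of at most $s$ sites. Call a set $W$ of sites \emph{self-supporting} if $|W|\le s$ and $W\subseteq D(A\cup W)$. We define:
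\begin{itemize}
\item $\overline A$, the union of $A$ and all self-supporting sets;
\item for $b\notin A$, the union $A_b$ of $A$ and all self-supporting sets that avoid $b$.
\end{itemize}
Whether $W$ is self-supporting depends on the key only through the links contained in $A\cup W$. Hence $A_b$ does not depend on the vectors $y_e$ with $b\in e$. Note also that $b\notin A_b$, and that $A_b=\overline A$ if $b\notin\overline A$.

\begin{lemma}\label{lemlocal}
Let $y$ be a good key, $|A|\le s$ and $b\notin A$. Then $|A_b|\le|\overline A|\le2s$, and any function $f$ that depends only on the sites in $A+b$ satisfies
$$\mu_y(f)=\EE_z[f\,\Pi_{A_b+b}].$$
In particular, $\mu_y(\xi^S)\ge0$ for all $S\subseteq V_0$ with $|S|\le s+1$, with equality if $S$ is not stable.
\end{lemma}

\begin{proof}
If $W,W'$ are self-supporting, then $W\cup W'\subseteq D(A\cup W\cup W')$. As the key is good, $|W\cup W'|\le s$, so $W\cup W'$ is self-supporting. This gives $|\overline A|\le2s$.

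Since $|A_b+b|\le3s$, every set of links contained in $A_b+b$ belongs to $\Omega$. Conversely, let $\omega\in\Omega$ satisfy $\EE_z[f\chi_\omega]\ne0$. Then $\partial\omega\subseteq A+b$. By (\ref{interior}), the set $W=V(\omega)\setminus(A+b)$ is contained in $D(A\cup W)$. As $|A\cup W|\le4s$, we get $|W|\le s$. So $W$ is self-supporting and $V(\omega)\subseteq A_b+b$. The formula follows by expanding $\Pi_{A_b+b}$.

For the last claim, choose $A$ and $b$ such that $A+b$ contains the sites of $S$. Nonnegativity is then clear. If two nodes of $S$ share a site, then $\xi^S=0$. If two nodes of $S$ are adjacent through a link $e$, then $\xi^S(1+\chi_e)=0$.
\end{proof}

The next proof is the argument of Grigoriev \cite{Gri01} and Schoenebeck \cite{Sch08}, adapted to a functional that need not be normalized.

\begin{lemma}\label{lempsd}
Let $y$ be a good key and let $f$ be a sum of functions, each depending on at most $s$ sites. Then $\mu_y(f^2)\ge0$.
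\end{lemma}

\begin{proof}
For $\omega,\omega'\in\Omega$, the set $\omega\sd\omega'$ covers at most $6s$ sites. By (\ref{interior}), at most $s$ of them lie outside $\partial(\omega\sd\omega')$. Therefore
\begin{equation}\label{closed}
\omega,\omega'\in\Omega,\quad|\partial(\omega\sd\omega')|\le2s\quad\Longrightarrow\quad\omega\sd\omega'\in\Omega.
\end{equation}
Let $\omega\in\Omega$ with $|\partial\omega|\le2s$. By (\ref{closed}), the map $\omega'\mapsto\omega\sd\omega'$ is a bijection from $\{\omega'\in\Omega:\partial(\omega\sd\omega')=\emptyset\}$ onto $\{\omega''\in\Omega:\partial\omega''=\emptyset\}$. Hence $\mu_y(\chi_\omega)=\mu_y(1)$.

The function $f$ is a linear combination of characters that depend on at most $s$ sites. Call two such characters $\phi,\phi'$ equivalent if $\phi\phi'=\pm\chi_\omega$ for some $\omega\in\Omega$. This is an equivalence relation by (\ref{closed}), and $\mu_y(\phi\phi')=0$ for inequivalent characters.

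In a class with representative $\phi_0$, write $\phi\phi_0=\varepsilon_\phi\chi_{\omega_\phi}$ with $\varepsilon_\phi=\pm1$ and $\omega_\phi\in\Omega$. Then $\phi\phi'=\varepsilon_\phi\varepsilon_{\phi'}\chi_\omega$, where $\omega=\omega_\phi\sd\omega_{\phi'}$ satisfies $|\partial\omega|\le2s$ and thus lies in $\Omega$. So $\mu_y(\phi\phi')=\varepsilon_\phi\varepsilon_{\phi'}\mu_y(1)$. As $\mu_y(1)\ge0$ by Lemma \ref{lemlocal}, the matrix $(\mu_y(\phi\phi'))$ is block-diagonal with positive semidefinite blocks.
\end{proof}

\subsection{Choice of the data}\label{secdata}

\begin{lemma}\label{lemdata}
The data can be chosen in such a way that:
\begin{itemize}
\item[(a)] any set of at most $7s$ sites contains at most $50\ell s$ links;
\item[(b)] a random key fails to be good with probability at most $2^{-70\ell s}$;
\item[(c)] $\alpha(G_0)\le160000\,\ell s$;
\item[(d)] $\mu(1)\ge1/2$.
\end{itemize}
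\end{lemma}

\begin{proof}
Make each pair of sites a link with probability $\pi=\min\{1,\ell/s\}$. Choose the rows of the matrices uniformly in $X$ and the vectors $c_e$ uniformly in $\oF_2^k$. All choices are independent. Note that (a) and (b) depend only on $(\Gamma,M)$.

\smallskip
\emph{Property (a).} If $Z$ counts the links in a given set of $7s$ sites, then $\EE[2^Z]\le\ee^{49\pi s^2/2}\le2^{36\ell s}$. There are at most $(\ee2^\ell/7)^{7s}\le2^{7\ell s}$ such sets. So (a) fails with probability at most $2^{-7\ell s}\le1/4$.

\smallskip
\emph{Property (b).} Fix $\Gamma$ satisfying (a), a key $y$, and sets of sites $C,W$ with $|C|=6s$ and $|W|=s$. The events $i\in D(C)$ are independent for distinct $i$, since they involve different matrices. For fixed $j$ and $\eta\ne0$, the vector $M_{ij}^T\eta$ is uniform in $X$ and independent of the vectors $g_{ij'}$ with $j'\ne j$. Hence
$$\Pr[i\in D(C)]\le|\Gamma(i)|\cdot Q\cdot2^{|\Gamma(i)\cap C|-h}.$$
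By (a), $\sum_{i\in W}|\Gamma(i)\cap C|\le100\ell s$. Splitting $[m]$ into $2^\ell$ blocks of size $s$ gives in the same way $\sum_{i\in W}|\Gamma(i)|\le100\ell s2^\ell$, and thus $\prod_{i\in W}|\Gamma(i)|\le(100\ell2^\ell)^s$. As $Q\le400\ell$, we obtain
$$\Pr[W\subseteq D(C)]\le\big(40000\,\ell^2\,2^{-99\ell}\big)^s.$$
If the key is not good, then $W\subseteq D(C)$ for some such pair $(C,W)$, and there are at most $(3\cdot2^{7\ell})^s$ pairs. So each key fails to be good with probability at most $(120000\,\ell^22^{-92\ell})^s\le2^{-80\ell s}$ over the choice of $M$. By Markov's inequality, (b) fails with probability at most $2^{-10\ell s}\le1/4$.

\smallskip
\emph{Property (c).} Set $a=800hs+1=160000\,\ell s+1$. Given $a$ nodes at distinct sites, their pairs are adjacent independently, each with probability $\pi/Q\ge1/(400s)$. Adjacency between different sites depends only on the first $h$ coordinates. So (c) fails with probability at most
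$$\binom ma2^{ha}\exp\Big(-\frac{a(a-1)}{800s}\Big)\le\big(2^\ell2^h\ee^{-h}\big)^a\le2^{-a}\le2^{-200\ell s}.$$
By Markov's inequality, with probability at least $3/4$ the pair $(\Gamma,M)$ is such that (c) fails for at most a fraction $4\cdot2^{-200\ell s}$ of the choices of $c$. We can therefore fix a pair $(\Gamma,M)$ with this property that also satisfies (a) and (b).

\smallskip
\emph{Property (d).} Since $y_e\ne0$ for all $e$, the average of $\chi_\omega(z)$ over $c$ is 0 for every nonempty $\omega$. Goodness does not depend on $c$, so $\EE_c[\mu(1)]=\Pr[\GG]\ge1-2^{-70\ell s}$. By Lemma \ref{lemlocal} and (a), $0\le\mu(1)\le2^{50\ell s}$ for every $c$. The choices of $c$ violating (c) thus contribute at most $4\cdot2^{-150\ell s}$ to this average. Hence some $c$ satisfies both (c) and (d).
\end{proof}

From now on the data are as in Lemma \ref{lemdata}.

\subsection{Bounding the conditional mass}

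We now show that $\mu$ satisfies condition (iii) of Proposition \ref{proplift} with $B=O(s)$, up to a small additive error. This is the step that uses the averaging over keys.

\begin{lemma}\label{lemspread}
Let $S$ be a stable set of $G_0$ with $|S|\le s$, and set $\epsilon_S=2^{-20\ell s-d|S|}$. For any $T\subseteq V_0$ with $|T|\le t$,
$$\sum_{u\in T}\mu(\xi^S\xi_u)\le22s\,\mu(\xi^S)+16s\,\epsilon_S.$$
\end{lemma}

\begin{proof}
Let $C$ be a set of at most $2s$ sites. Call a site $b\notin C$ \emph{free} for $C$ if, for a random key, the vectors $g_{bj}$ ($j\in\Gamma(b)\cap C$) are linearly independent with probability at least $1/2$. This notion depends only on $b$, $C$ and the data. A free site satisfies
\begin{equation}\label{freedeg}
|\Gamma(b)\cap C|\le\min\{h,2s\}\le Q.
\end{equation}
If these vectors are dependent, then $b\in D(C)$. By property (b), $\EE_y|D(C)|\le s+m2^{-70\ell s}\le2s$. Hence at most $4s$ sites outside $C$ are not free for $C$.

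Let $A$ be the set of sites of $S$. For $b\notin A$, let $\EV_b$ be the event that $|A_b|\le2s$ and $b$ is free for $A_b$. For $b\in A$, let $\EV_b$ be the empty event. For each node $u=(b,\zeta)$, we split the expectation $\mu(\xi^S\xi_u)=\EE_y[\one_\GG\,\mu_y(\xi^S\xi_u)]$ according to whether $\EV_b$ holds.

\smallskip
\emph{The part where $\EV_b$ fails.} Fix a good key. Recall that $|\overline A|\le2s$ and that $A_b=\overline A$ for $b\notin\overline A$. So $\EV_b$ fails for at most $2s+4s$ sites $b$. For each $b$, the numbers $\mu_y(\xi^S\xi_{(b,\zeta)})$ are nonnegative by Lemma \ref{lemlocal}, and their sum over $\zeta$ is $\mu_y(\xi^S)$. This part therefore contributes at most $6s\,\mu(\xi^S)$ in total.

\smallskip
\emph{The part where $\EV_b$ holds.} Fix $u=(b,\zeta)$ with $b\notin A$, and set $F_b=\EE_z[\xi^S\Pi_{A_b}]$. The set $A_b$, the event $\EV_b$ and the function $\Pi_{A_b}$ do not depend on the vectors $y_e$ with $b\in e$. We average over these vectors twice.

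First, for any link $e$ and any $z$, the average of $1+\chi_e(z)$ over $y_e$ equals 0 if $\Delta_e(z)=0$, and $Q/(Q-1)$ otherwise. We have
$$\Pi_{A_b+b}=\Pi_{A_b}\prod_{j\in\Gamma(b)\cap A_b}(1+\chi_{bj}).$$
On $\EV_b$, the last product has average at most $(Q/(Q-1))^Q\le4$, by (\ref{freedeg}). Moreover, $\xi^S\Pi_{A_b}$ does not depend on $z_b$. Using Lemma \ref{lemlocal} and then dropping $\one_\GG$, we get
\begin{equation}\label{first}
\EE_y\big[\one_\GG\one_{\EV_b}\,\mu_y(\xi^S\xi_u)\big]\le\EE_y\big[\one_{\EV_b}\,\EE_z[\xi^S\xi_u\Pi_{A_b+b}]\big]\le4\cdot2^{-d}\,\EE_y[\one_{\EV_b}F_b].
\end{equation}

Second, let $\JJ_b$ be the event that the vectors $g_{bj}$ ($j\in\Gamma(b)\cap A_b$) are linearly independent. By the definition of a free site,
$$\EE_y[\one_{\EV_b}F_b]\le2\,\EE_y[\one_{\EV_b}\one_{\JJ_b}F_b].$$
On $\JJ_b$, the product $\prod_{j\in\Gamma(b)\cap A_b}(1+\chi_{bj})$ has average 1 over $z_b$, so that $F_b=\EE_z[\xi^S\Pi_{A_b+b}]$. If the key is also good, this equals $\mu_y(\xi^S)$. For the remaining keys we use that $F_b\le2^{50\ell s-d|S|}$ on $\EV_b$, by property (a). With property (b) we obtain
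\begin{equation}\label{second}
\EE_y[\one_{\EV_b}F_b]\le2\big(\mu(\xi^S)+\epsilon_S\big).
\end{equation}

By (\ref{first}) and (\ref{second}), each $u\in T$ contributes at most $8\cdot2^{-d}(\mu(\xi^S)+\epsilon_S)$ to this part. By (\ref{tsmall}), the total is at most $16s(\mu(\xi^S)+\epsilon_S)$.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof (of Theorem \ref{thmlow})]
We absorb the error $\epsilon_S$ by adding a nonnegative measure on the stable sets of $G_0$. Set $\tau=2^{-\ell-d}$ and, for a function $f$ on $\{0,1\}^{V_0}$,
$$\nu(f)=\ee^{-s}\sum_{S'\text{ stable}}\tau^{|S'|}f(\one_{S'}),$$
where $\one_{S'}$ is the characteristic vector of $S'$. As $\tau|V_0|=s$, we have $\nu(1)\le\ee^{-s}(1+\tau)^{|V_0|}\le1$.

Let $S$ be stable with $|S|\le s$. Then $\nu(x^S)\ge\ee^{-s}\tau^{|S|}\ge\epsilon_S$. For $u\notin S$, the injection $S'\mapsto S'-u$ shows that $\nu(x^Sx_u)\le\tau\nu(x^S)$. By (\ref{tsmall}), any $T\subseteq V_0$ with $|T|\le t$ thus satisfies
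\begin{equation}\label{nuspread}
\sum_{u\in T}\nu(x^Sx_u)\le(s+t\tau)\,\nu(x^S)\le2s\,\nu(x^S).
\end{equation}

Writing $f(\xi)$ for the result of substituting $\xi_u$ for $x_u$ in $f$, define
$$\Lambda(f)=\frac{\mu(f(\xi))+\nu(f)}{\mu(1)+\nu(1)}.$$
Conditions (i) and (ii) of Proposition \ref{proplift} follow from Lemmas \ref{lemlocal} and \ref{lempsd}. Condition (iii) holds with $B=22s$, by Lemma \ref{lemspread}, the inequality $\epsilon_S\le\nu(x^S)$ and (\ref{nuspread}). Since $\sum_u\xi_u=m$, property (d) gives
$$\sum_{u\in V_0}\Lambda(x_u)\ge\frac{m\,\mu(1)}{\mu(1)+1}\ge\frac m3.$$
Proposition \ref{proplift} yields $\sa^{(t)}(G_0)\ge m/264\ge Rs/528$.

Finally, let $G$ arise from $G_0$ by adding $n-|V_0|$ nodes, each adjacent to all other nodes. Then $\sa^{(t)}(G)\ge\sa^{(t)}(G_0)$, and $\alpha(G)=\alpha(G_0)\le160000\,s\log_2R$ by property (c).
\end{proof}

\begin{proof}[Proof (of Corollary \ref{cormain})]
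The upper bound follows from Theorem \ref{thmup}. For the lower bound it suffices to consider $\sa^{(t)}$. Set $R=n/t$. Example \ref{exKn} gives the value $R$, so it remains to find a graph with value $\Omega(Ra/\ln R)$.

If $R<8$, any graph with $\alpha(G)=a$ will do. If $R\ge8$ and $a<160000\log_2R$, Example \ref{exKn} suffices again. Otherwise, apply Theorem \ref{thmlow} with $s=\lfloor a/(160000\log_2R)\rfloor$.
\end{proof}

\section{Links to other hierarchies}\label{seclinks}

Let $\las^{(t)}(G)$ denote the Lasserre bound and $\ls^{(t)}(G)$ the bound given by $t$ rounds of the linear operator $N$ of Lov\'asz and Schrijver \cite{LS91}. For $t\ge3$, the comparisons collected in \cite[Section 4]{LS14} give
$$\las^{(t)}(G)\le\sa^{(t)}(G)\le\ls^{(t-2)}(G).$$
Hence the error bound of Theorem \ref{thmup} applies to $\las^{(t)}(G)$, and the lower bound of Theorem \ref{thmlow} applies to $\ls^{(t-2)}(G)$.

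Our lower bound does not extend to the Lasserre bound of order $t$, because we only show that the functional $L$ in Proposition \ref{proplift} is $t$-positive. We do not know whether, at order $n/R$, semidefinite constraints save more than the factor $\ln R$ on graphs with large stability number.

Some restriction on $a$ is needed in Corollary \ref{cormain}. Indeed, $\phan^{(t)}(G)\le n$, so the formula fails once $a$ is much larger than $t\ln(n/t)$. On the other hand, Theorem \ref{thmup} and Example \ref{exKn} show that it holds at every order $2\le t\le n/2$ when $a=O(\ln(n/t))$. Determining the worst case in the rest of the range $n(t/n)^{201}<a\le t\ln(n/t)$ remains open.

\end{document}
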